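\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand*{\R}{{\mathbb R}}
\newcommand*{\E}{{\mathbb E}}
\newcommand*{\Pp}{{\mathbb P}}
\newcommand*{\Q}{{\mathbb Q}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bC{\mathbf{C}}

\begin{document}
\begin{frontmatter}

\title{The Number of Bottleneck Links in the Random Network Utility Maximization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In network utility maximization only the saturated links, or bottlenecks, carry a price. We count them in the random networks on which Ivanova et al.\ (2019) compared mirror descent with the ellipsoid method. Each of $n$ users crosses each of $m$ links with a fixed probability, and the capacities are independent and uniform. For every $\alpha$-fair utility we find the number of bottlenecks up to a factor $1+o(1)$, from the threshold at which the problem becomes bounded to almost exponential $m$. For the parameters of their experiments it is $\log_2 n$ up to $m=\frac32\log_2^2 n$, then $\sqrt{2m/3}$ while $m\ll n$, and $\sqrt{2n\log(m/n)}$ for $m\gg n$, with an explicit transition at $m\asymp n$. For $m=n^{\Theta(1)}$ the proof gives a price algorithm that finds every rate with relative error $\varepsilon$ in $O(1+\log(1/\varepsilon)/\log n)$ iterations. We also show that no utilities can create more than $O(m^{2/3}\log^{1/3}n)$ bottlenecks, and that linear utilities attain this order when $\log n\ll m\le n^{3/2-\Omega(1)}$.
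\end{abstract}

\end{frontmatter}

\section{Introduction}

A large communication network has many capacity constraints, but only the saturated ones determine how bandwidth is shared. These bottlenecks are the only links that can charge a price and the only links worth upgrading. Their number is also the effective dimension of the dual problem.

\cite{ivanova} compare two methods for network utility maximization (NUM). One is a mirror descent designed for many constraints, with an $O(\varepsilon^{-4})$ bound for logarithmic utilities. The other is the ellipsoid method for the dual problem, whose bound is quadratic in the number $m$ of links. Their test networks have independent Bernoulli$(1/2)$ routing entries and capacities uniform on $[0.1,0.4]$. The question of this article is how many links of such a network are bottlenecks.

The answer depends on the fairness criterion. When $m$ is proportional to the number $n$ of users, there are $\Theta(\log n)$ bottlenecks under max-min fairness, $\Theta(\sqrt n)$ under proportional fairness, and $\Theta(n^{2/3}\log^{1/3}n)$ under throughput maximization. The last order is the largest possible for any utilities. Our main result, Theorem~\ref{th_main}, gives exact asymptotics for all $\alpha$-fair utilities and almost all subexponential $m$.

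The NUM model is due to \cite{kelly}, and $\alpha$-fairness in networks to \cite{mo}. Width-independent algorithms were given by \cite{dfo} and \cite{criado}. The latter maximizes the sum of logarithms to additive error $\varepsilon$ in $\tilde O(n/\varepsilon)$ iterations. These are worst-case guarantees, whereas the faster rate proved below concerns random networks.

In the scenario approach to convex programming, the number of constraints that determine the solution controls the risk of violating a new one. This number is at most $\min\{m,n\}$ \citep{calafiore}, and \cite{campi} obtain better risk bounds by observing it after solving the problem. We know of no earlier a priori estimate below $\min\{m,n\}$ for random NUM. Support sizes have been studied in related problems. They are linear for square Gaussian matrix games \citep{jonasson}, while random standard quadratic programs \citep{chen} and maximum likelihood mixtures \citep{polyanskiy} have very sparse solutions.

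Several tools are borrowed. Section~\ref{sect_many} solves a restricted problem and then checks the omitted constraints, as in the primal-dual witness method of \cite{wainwright}. Fast convergence of projected gradient steps on random data appears in \cite{agarwal}. Section~\ref{sect_any} combines a classical volume estimate with randomness in the data, in the spirit of smoothed analysis \citep{spielman}.

\section{Problem Statement}

The routing matrix $C=(C_k^j)\in\{0,1\}^{m\times n}$ has rows $\bC^j$ and columns $\bC_k$, where $C_k^j=1$ means that user $k$ crosses link $j$. The problem is
\begin{equation}\label{eq_num}
\max_{\x\ge0,\ C\x\le\mathbf b}\ \sum_{k=1}^n u_k(x_k).
\end{equation}
A link $j$ is a \emph{bottleneck} of a feasible $\x$ if $\langle\bC^j,\x\rangle=b_j$.

Fix $p\in(0,1)$ and $w>0$. The entries of $C$ are Bernoulli$(p)$, the $b_j$ are uniform on $[1,1+w]$, and all are independent. For fixed $\alpha>0$, the $\alpha$-fair utilities satisfy $u_k'(x)=x^{-\alpha}$. After a change of units, the networks of \cite{ivanova} have $p=1/2$, $w=3$ and $\alpha=1$. Put
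$$
\sigma^2=\frac{1-p}{p},\qquad \gamma=\frac{\sigma^2}{\alpha},\qquad L=\frac{\log n}{\log(1/(1-p))}.
$$

Throughout, $n\to\infty$, and ``whp'' means with probability tending to one. We always assume $m-L\to\infty$. This is exactly the condition for all columns of $C$ to be nonzero whp, that is, for the feasible set to be bounded. The $\alpha$-fair optimum $\x^*$ is then unique. It is the feasible point for which there are prices $\lambda\in\R^m_+$, supported on its bottlenecks, with
\begin{equation}\label{eq_kkt}
x_k^*=\langle\bC_k,\lambda\rangle^{-1/\alpha},\qquad k=1,\ldots,n.
\end{equation}
For random quantities, $o(\cdot)$ and $O(\cdot)$ are understood in probability, uniformly over links and users. Constants may depend on $p,w,\alpha$.

\begin{lem}\label{lem_basic}
(a) Let $\beta=(\log n/m)^{1/3}\to0$. There is a constant $c_1$ such that whp every feasible $\x$ has $p\|\x\|_1\le1+c_1\beta$.

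(b) Let $\log m=O(\log n)$ and fix $\eta\in(0,1)$. Whp every Pareto optimal $\x$ has at least $(1-\eta)L$ bottlenecks.
\end{lem}

\begin{pf}
(a) Take the $d=\lceil m\beta\rceil$ links of smallest capacity. Whp their capacities are at most $1+2w\beta$. By Hoeffding's inequality, a user crosses fewer than $(p-\beta)d$ of them with probability at most $e^{-2d\beta^2}\le n^{-2}$. Summing their constraints gives $(p-\beta)\|\x\|_1\le1+2w\beta$ whp.

(b) Every user must cross a bottleneck. The probability that some $\lfloor(1-\eta)L\rfloor$ links meet all routes is at most $m^L\exp(-n^\eta)\to0$.
\end{pf}

\section{Bottlenecks of Fair Allocations}

Let $\zeta$ be a standard normal variable, and put
$$
\Psi_1(z)=\E[\zeta-z]_+,\qquad \Psi_2(z)=\tfrac12\E[\zeta-z]_+^2 .
$$
The function $\Psi_2$ decreases from $\infty$ to $0$, and $\Psi_2'=-\Psi_1$. Define $a$ and $S$ by
\begin{equation}\label{eq_S}
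\Psi_2(a)=\frac{wn}{\alpha m},\qquad S=\frac{\sigma\sqrt n}{\alpha}\,\frac{\Psi_1(a)}{\Psi_2(a)}.
\end{equation}
The usual estimates of the normal tail give
\begin{equation}\label{eq_regimes}
S\sim\begin{cases}
\sqrt{2\gamma m/w}, & m/n\to0,\\[2pt]
(\sigma/\alpha)\sqrt{2n\log(m/n)}, & m/n\to\infty.
\end{cases}
\end{equation}
In the second case $a^2\sim2\log(m/n)$.

\begin{thm}\label{th_main}
Let $m-L\to\infty$ and $\log m=o(n/\log^2n)$. Then the number $B$ of bottlenecks of the $\alpha$-fair optimum satisfies
$$
\frac{B}{\max\{L,S\}}\to1\quad\text{in probability}.
$$
\end{thm}

It is enough to prove limit statements along a further subsequence of any given subsequence. We therefore assume that $m/n$ and $m/L^2$ converge in $[0,\infty]$. Section~\ref{sect_many} treats $m/L^2\to\infty$, and Section~\ref{sect_few} treats $m=O(L^2)$.

\subsection{Many links: a price algorithm}\label{sect_many}

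Let $n_j$ be the number of users of link $j$, and let $s_j=b_j/n_j$ be its equal share. By Hoeffding's inequality,
\begin{equation}\label{eq_deg}
n_j/n=p+O\big(\sqrt{\log m/n}\big)\quad\text{for all }j.
\end{equation}
In particular, whp all the $s_j$ are within a constant factor of each other. Algorithm~\ref{alg_price} guesses the bottlenecks from these shares and then corrects their prices.

\begin{algorithm}
\caption{Water-filling with price corrections}\label{alg_price}
\begin{algorithmic}[1]
\Require $C$, $\mathbf b$, $\alpha$, $\gamma$, number of corrections $N\ge0$
\State Find $\tau$ with $\sum_{j=1}^m[1-s_j/\tau]_+=\gamma$
\State $J_0:=\{j:\ s_j<\tau\}$
\State $J:=$ the $2|J_0|$ links with the smallest $s_j$
\State $\theta_j^0:=[1-s_j/\tau]_+/\gamma$ for $j\in J$
\For{$t=0,\ldots,N$}
\State $x_k^t:=\big(\sum_{j\in J}C_k^j\theta_j^t/n_j\big)^{-1/\alpha}$ for all $k$
\State $r_j^t:=n\langle\bC^j,\x^t\rangle/(n_j\|\x^t\|_1)$ for $j\in J$
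\State $\theta_j^{t+1}:=[\theta_j^t+r_j^t/\gamma-\mu s_j]_+$ for $j\in J$, where $\mu$ makes these numbers sum to $1$
\EndFor
\Ensure $\hat\x^N:=\x^N\min_{1\le j\le m}b_j/\langle\bC^j,\x^N\rangle$
\end{algorithmic}
\end{algorithm}

We first describe the shares near the level $\tau$.

\begin{lem}\label{lem_shares}
Let $\log m=o(n)$ and $D_j=S(1-s_j/\tau)$. There is a constant $c_2$ such that:

(a) $|J_0|=(1+o(1))S$;

(b) for each fixed $\eta\in(0,1)$, whp at most $c_2\eta S$ links have $|D_j|\le\eta$;

(c) $\sum_j[D_j]_+^2=O(S)$ and $\sum_je^{-c_2|D_j|}=O(S)$.
\end{lem}

\begin{pf}
For deterministic $v\sim pn$ and $h\to0$, put
$$
V_j=\frac{1-vs_j}{h},\qquad F_n(z)=\frac mS\,\Pp(V_1>z).
$$
We will choose $v,h$ so that, for a locally Lipschitz $F$ with $F(0)=1$,
\begin{equation}\label{eq_F}
\begin{gathered}
F_n(z)\to F(z),\qquad Sh\int_0^\infty F\to\gamma,\\
F_n(z)=O(\max\{e^{-z/3},e^{-3z}\})\ \text{ uniformly in }z.
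\end{gathered}
\end{equation}
Let $X=(n_1-v)/(vh)$ and $g(z)=\E[X-z]_+$. If $hz\ge1$, then $F_n(z)=0$. Otherwise integration over $b_1$ gives
\begin{align*}
\Pp(V_1>z)&\le\frac hw(1-hz)\,g\Big(\frac z{1-hz}\Big)\\
&\le\frac hw(1+|z|)\,g(z).
\end{align*}
The first inequality only ignores the restriction $b_1\le1+w$. For fixed $z$ it is an equality up to $e^{-\Omega(n)}=o(1/m)$.

1) If $m/n\to0$, take $h=\sqrt{2\gamma w/m}$ and $v=pn(1-h)$. Then $X\to1$ and $mh/w\sim S$, so $F(z)=[1-z]_+$.

2) If $m/n$ has a positive finite limit, then $a$ has a finite limit $\bar a$. Take $h=\sigma/\sqrt n$ and $v=pn(1+ah)$. Then $X$ converges in law to $\zeta-\bar a$, and $mh/(wS)=1/\Psi_1(a)$. Thus $F(z)=\Psi_1(\bar a+z)/\Psi_1(\bar a)$.

In both cases Hoeffding's lemma gives $\E e^X=O(1)$. This justifies the passage to the limit in $g$ and shows that $g(z)=O(e^{-z})$. The condition on $Sh$ follows from \eqref{eq_S} and \eqref{eq_regimes}.

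3) If $m/n\to\infty$, take $h=\gamma/S$. Consider
$$
v=pn+(\rho+o(1))\,ap\sigma\sqrt n,\qquad\rho>0.
$$
Since $1\ll a\ll\sqrt n$, we have $vh\sim p\sigma\sqrt n/a\to\infty$. Let $\pi(i)=\Pp(n_1=i)$. The ratio
$$
\frac{\pi(i+1)}{\pi(i)}=\frac{p(n-i)}{(1-p)(i+1)}
$$
decreases in $i$, and its logarithm is $-(\rho+o(1))/(vh)$ for $i=v+O(vh)$. Hence
$$
g(z)\sim\pi(\lfloor v\rfloor)\,vh\,e^{-\rho z}/\rho^2
$$
locally uniformly, and $g(z)/g(0)=O(\max\{e^{-\rho z/2},e^{-2\rho z}\})$ for all $z$. By Stirling's formula, $\pi(\lfloor v\rfloor)=n^{-1/2}e^{-(\rho^2+o(1))a^2/2}$. Therefore
$$
\frac{mh\,g(0)}{wS}=\exp\big((1-\rho^2+o(1))a^2/2\big).
$$
The left side is continuous and decreasing in $v$, so it equals $1$ for a choice of $v$ with $\rho=1$. This gives \eqref{eq_F} with $F(z)=e^{-z}$.

4) The $V_j$ are independent and $S\to\infty$. By \eqref{eq_F} and Chebyshev's inequality, for fixed $z$,
$$
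\frac{\#\{j:V_j>z\}}S\to F(z),\qquad \frac{\sum_j[V_j-z]_+}S\to\int_z^\infty F.
$$
Write $\tau=(1-h\hat z)/v$. Then $1-s_j/\tau=h(V_j-\hat z)/(1-h\hat z)$. Since $\int_z^\infty F$ is strictly decreasing near $0$, the equation for $\tau$ forces $\hat z\to0$. Thus $D_j$ is $V_j-\hat z$ times a common factor with a positive limit, which proves (a) and (b). By \eqref{eq_F}, both $\sum_j[V_j+1]_+^2$ and $\sum_je^{-4|V_j|}$ have expectation $O(S)$. This proves (c).
\end{pf}

\begin{thm}\label{th_alg}
Let $m/L^2\to\infty$ and $\log m=o(n/\log^2n)$. Whp all bottlenecks of $\x^*$ lie in $J$, and the set of bottlenecks differs from $J_0$ in $o(S)$ links. Moreover, let
$$
\delta_0=\sqrt{\log n/S}+\sqrt{S/n},
$$
and let $\delta\to0$ with $\delta/\delta_0\to\infty$. Whp, for all $N\ge0$, the feasible point $\hat\x^N$ satisfies
$$
\max_k\big|\hat x_k^N/x_k^*-1\big|\le\delta^{N+1}.
$$
\end{thm}

\begin{pf}
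The hypotheses give $\log n\ll S\ll n/\log n$, $\log m=O(S)$ and $S=O(\sqrt m)$. Condition on all $n_j$ and $b_j$. Then $\tau$, $J$ and $\theta^0$ are fixed, and the rows of $C$ are independent uniform subsets of the prescribed sizes. By Lemma~\ref{lem_shares}, there is a constant $\eta_0>0$ such that whp at least $S/2$ links have $D_j>\eta_0$, and all links outside $J$ have $D_j<-\eta_0$.

1) Put $\mathbf A^j=(n/n_j)\bC^j-\mathbf1$, and let $A$ have the rows $\mathbf A^j$, $j\in J$. The entries of $\bC^j$ are negatively associated \citep{joagdev}. Apply Hoeffding's lemma to the positive and negative parts of a vector $\mathbf g$ and combine them by the Cauchy--Schwarz inequality. This gives $\E\exp\langle\bC^j-\E\bC^j,\mathbf g\rangle\le\exp(\|\mathbf g\|_2^2/4)$, and hence, for $z>0$,
\begin{equation}\label{eq_subg}
\Pp(\langle\mathbf A^j,\mathbf g\rangle\ge z)\le\exp\Big(-\frac{n_j^2z^2}{n^2\|\mathbf g\|_2^2}\Big).
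\end{equation}

We use Theorem 5.58 of \cite{vershynin}. It states that a matrix formed by $d\le M$ independent isotropic vectors in $\R^M$, of length $\sqrt M$ and bounded subgaussian norm, has all singular values within $O(\sqrt d)$ of $\sqrt M$ with probability $1-2e^{-\Omega(d)}$. The vector $\mathbf A^j$ lies in $\mathbf1^\perp$ and has squared length $n(n/n_j-1)$. By symmetry, it is isotropic in that space after rescaling. So \eqref{eq_deg} and \eqref{eq_subg} give
\begin{equation}\label{eq_gram}
\|AA^T/n-\sigma^2I\|=O(\delta_0).
\end{equation}
Lemma~\ref{lem_shares}(c) and Hoeffding's inequality for each column give
\begin{equation}\label{eq_start}
\|\theta^0\|_2=O(S^{-1/2}),\qquad\|A^T\theta^0\|_\infty=O(\delta_0).
\end{equation}

2) Let $\varphi(\y)$ be the vector $((1+y_k)^{-1/\alpha})_k$ divided by the mean of its entries. Define
$$
\Phi(\theta)=\theta+\frac{A\varphi(A^T\theta)}{\gamma n},\qquad
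\Pi(\mathbf g)_j=\Big[g_j+\frac1\gamma-\mu s_j\Big]_+,
$$
where $\mu$ makes the entries of $\Pi(\mathbf g)$ sum to $1$. The vector $\x^t$ is proportional to $\varphi(A^T\theta^t)$, and $r_j^t=1+\langle\mathbf A^j,\varphi(A^T\theta^t)\rangle/n$. Thus the algorithm iterates $T=\Pi\circ\Phi$ from $\theta^0=\Pi(0)$.

The map $\Pi$ is a translation followed by projection onto the simplex in the norm $(\sum_jg_j^2/s_j)^{1/2}$. It is therefore $O(1)$-Lipschitz in the Euclidean norm. For $\|\y\|_\infty\le1/2$, differentiation gives, in operator norm,
$$
\varphi'(\y)=-\alpha^{-1}(I-\mathbf1\mathbf1^T/n)+O(\|\y\|_\infty).
$$
Since $A\mathbf1=0$ and $\alpha\gamma=\sigma^2$, \eqref{eq_gram} implies
$$
\Phi(0)=0,\qquad\|\Phi'(\theta)\|=O(\delta_0+\|A^T\theta\|_\infty).
$$
By \eqref{eq_start}, both $\|\Phi(\theta^0)\|_2$ and $\varrho=2\|T(\theta^0)-\theta^0\|_2$ are $O(\delta_0/\sqrt S)$.

Consider the points of the simplex within distance $\varrho$ of $\theta^0$. They satisfy $\|\theta-\theta^0\|_1=O(\delta_0)$, and so $\|A^T\theta\|_\infty=O(\delta_0)$. On this set $T$ has Lipschitz constant $O(\delta_0)\le1/2$, and it maps the set into itself. Hence it has a fixed point $\theta^*$, with
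\begin{equation}\label{eq_contr}
\|\theta^t-\theta^*\|_2\le\frac{O(\delta_0)^{t+1}}{\sqrt S},\qquad
\|\Phi(\theta^*)\|_2=\frac{O(\delta_0)}{\sqrt S}.
\end{equation}

3) Put $\varphi^*=\varphi(A^T\theta^*)$ and $r_j=1+\langle\mathbf A^j,\varphi^*\rangle/n>0$ for all links. The fixed point equation says that $r_j\le\gamma\mu s_j$ on $J$, with equality when $\theta_j^*>0$. So $\mu>0$. Set $\tau^*=1/(\gamma\mu)$ and $\bar\x=\tau^*\varphi^*$. The load of link $j$ is $n_j\tau^*r_j$. Thus $\bar\x$ satisfies the constraints in $J$, with equality when $\theta_j^*>0$. It also satisfies \eqref{eq_kkt}, with $\lambda_j$ proportional to $\theta_j^*/n_j$.

Let $D_j^*=S(1-s_j/\tau^*)$. For $j\in J$ put
$$
E_j=\gamma S\,\Phi_j(\theta^*)+D_j^*=\gamma S\theta_j^*+S(r_j-s_j/\tau^*).
$$
Then $\gamma S\theta_j^*=[E_j]_+$. So $j$ is saturated if $E_j>0$, and has spare capacity if $E_j<0$.

By \eqref{eq_contr}, some link with $D_j>\eta_0$ has both $\Phi_j(\theta^*)$ and $\theta_j^*-\theta_j^0$ of size $O(\delta_0/S)$. For this link $\theta_j^*>0$, and therefore $D_j^*-D_j=O(\delta_0)$. Since all shares are comparable, the same estimate holds for every link. It follows that
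$$
\sum_{j\in J}(E_j-D_j)^2=O(\delta_0^2S).
$$
By Lemma~\ref{lem_shares}(b), for each fixed $\eta$ the signs of $E_j$ and $D_j$ differ for at most $c_2\eta S+O(\delta_0^2S/\eta^2)$ links. Hence they differ for $o(S)$ links.

4) A link $j\notin J$ has spare capacity if
$$
\langle\mathbf A^j,\varphi^*-\mathbf1\rangle<n|D_j|/(2S).
$$
Its row is independent of $\varphi^*$, and $\|\varphi^*-\mathbf1\|_2=O(\sqrt{n/S})$. By \eqref{eq_subg}, this condition fails with probability at most
$$
\exp\big(-\Omega(nD_j^2/S)\big)\le n^{-2}e^{-c_2|D_j|},
$$
because $|D_j|>\eta_0$ and $n/S\gg\log n$. By Lemma~\ref{lem_shares}(c), whp it fails for no link. Hence $\bar\x=\x^*$, and the statements on bottlenecks follow.

Finally, \eqref{eq_contr} gives $\|A^T(\theta^N-\theta^*)\|_\infty\le O(\delta_0)^{N+1}$. So $\x^N$ is a multiple of $\x^*$ up to this relative error in each coordinate. The largest ratio of load to capacity is $1$ for both $\x^*$ and $\hat\x^N$, which proves the last claim.
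\end{pf}

Together with Lemma~\ref{lem_shares}(a), this proves Theorem~\ref{th_main} when $m/L^2\to\infty$. If $m=n^{\Theta(1)}$, we may take $\delta=n^{-\Omega(1)}$.

\begin{cor}
Let $m=n^{\Theta(1)}$. Whp, for every $\varepsilon\in(0,1)$, Algorithm~\ref{alg_price} finds all optimal rates with relative error $\varepsilon$ in $O(1+\log(1/\varepsilon)/\log n)$ iterations.
\end{cor}

\subsection{Few links}\label{sect_few}

Now let $m=O(L^2)$, so that $S\sim\sqrt{2\gamma m/w}=O(L)$. Some users may avoid every link of $J_0$. Their rates can be far above the average, and linearization is no longer valid. We complete the proof of Theorem~\ref{th_main} by treating the large rates separately.

\begin{pf}
Fix a small $\eta>0$ and put $\kappa=\eta^{3/2}$. All statements below hold whp, and implied constants may depend on $\eta$. By Lemma~\ref{lem_basic}(b), $B\ge(1-\eta)L$. If $m<(1+\eta)L$, then $B\le(1+\eta)L$ and $S=o(L)$, which is sufficient. Otherwise let $K$ be the set of the $\lceil(1+\eta)L\rceil$ links of smallest capacity. Uniformly in $0\le z=O(L)$,
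\begin{equation}\label{eq_count}
\#\{j:\ b_j\le1+wz/m\}=\min\{z,m\}+o(L).
\end{equation}

Let $\omega\in\{0,1\}^m$ be a fresh random route. In this proof $\Pp$ and $\E$ refer to $\omega$ only. Let $Z$ be the set of routes that cross at most $\kappa L$ links of $K$. For small $\eta$,
$$
\Pp(Z)\le\Big(\frac{e|K|}{\kappa L}\Big)^{\kappa L}(1-p)^{|K|-\kappa L}\le n^{-1-\eta/2}.
$$
So no user has a route in $Z$. Summing the constraints in $K$ gives $\|\x^*\|_1=O(1)$. Take prices $\lambda$ as in \eqref{eq_kkt}, and put $\Lambda=\|\lambda\|_1$, $\theta=\lambda/\Lambda$ and $q=\langle\omega,\lambda\rangle$. Some rate is $O(1/n)$, so $\Lambda=\Omega(n^\alpha)$.

1) Let $q_0=m^{7\alpha}$ and $f(q)=\max\{q,q_0\}^{-1/\alpha}\le m^{-7}$. Call user $k$ \emph{heavy} if $\langle\bC_k,\lambda\rangle<q_0$. The excess $x_k^*-f(\langle\bC_k,\lambda\rangle)$ is nonnegative and vanishes unless $k$ is heavy. Let $H$ be the total excess and $H_j$ the excess carried by link $j$.

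Half-spaces cut out $2^{O(m^2)}$ subsets of $\{0,1\}^m$. Let $W$ be such a subset, or its intersection with some $\{\omega_j=1\}$. By Bernstein's inequality, the number of users with routes in $W$ differs from $n\Pp(W)$ by at most $m^{-2}n\Pp(W)+m^5$, except with probability $e^{-\Omega(m^3)}$. So this holds for all $W$ at once.

Put $\ell=pn\,\E f(q)$. Integrating over the level sets of $f(q)$, we obtain first $\ell\le p\|\x^*\|_1+O(m^{-2})=O(1)$, and then
\begin{equation}\label{eq_load}
\langle\bC^j,\x^*\rangle=\ell(1-d_j)+H_j+O(m^{-2}).
\end{equation}
Here $d_j$ is defined by $\Q(\omega_j=1)=p(1-d_j)$, where $\Q$ is the law with density $f(q)/\E f(q)$ relative to $\Pp$. Conditioning on $\omega_j$ gives
\begin{equation}\label{eq_d}
d_j=\E_\Q\Big[(1-\omega_j)\Big(1-\frac{f(q+\lambda_j)}{f(q)}\Big)\Big].
\end{equation}
The integrand is nonnegative and at most
\begin{equation}\label{eq_int}
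\min\Big\{1,\ \frac{\lambda_j}{\alpha\max\{q,q_0\}}\Big\}.
\end{equation}

Call link $j$ \emph{expensive} if $\lambda_j\ge2q_0$. The other links have total $\theta$-weight $o(1)$. An expensive link is saturated and carries no heavy user, so
\begin{equation}\label{eq_exp}
\ell(1-d_j)=b_j+O(m^{-2}).
\end{equation}
Write $\ell=1+wM/m$. By \eqref{eq_exp}, $M\ge-o(1)$. Consequently $\Q(Z)\le n^{-\eta/2}=o(m^{-2})$.

2) Suppose in this step that $m\asymp L^2$. Lemma~\ref{lem_basic}(a) gives $\ell\le1+o(1)$, so $d_j=o(1)$ on expensive links. On these links also $f(q+\lambda_j)/f(q)\le(1+\theta_j)^{-1/\alpha}$. Since $\Q(\omega_j=0)\ge1-p$, \eqref{eq_d} forces $\max_j\theta_j=o(1)$.

Let $Y=q/\Lambda-p$. Then $\E_\Q Y=-p\sum_j\theta_jd_j=o(1)$. Since $f$ is nonincreasing, $\E_\Q[Y]_+\le\E[Y]_+\le\|\theta\|_2=o(1)$. Hence
\begin{equation}\label{eq_conc}
\E_\Q|q/\Lambda-p|=o(1).
\end{equation}
Now \eqref{eq_d} gives $d_j\ge(\gamma-o(1))\theta_j$. Summing over the expensive links and using \eqref{eq_exp}, we get
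\begin{equation}\label{eq_water}
\sum_j[1-b_j/\ell]_+\ge\gamma-o(1).
\end{equation}
The left side increases with $M$. For $M=O(L)$ it equals $wM^2/(2m)+o(1)$, by \eqref{eq_count}. Therefore
\begin{equation}\label{eq_SM}
S\le M+o(L).
\end{equation}
This last inequality also holds when $m=o(L^2)$, since then $S=o(L)$.

3) Suppose $M\ge(1+2\eta)L$. By \eqref{eq_count}, \eqref{eq_load} and feasibility, $d_j=\Omega(L/m)$ for all $j\in K$. Let $i$ be the cheapest link of $K$. Outside $Z$ we have $q\ge\kappa L\lambda_i$, so the bound \eqref{eq_int} for link $i$ is $O(1/L)$ there. Thus $L/m=O(1/L)$, and step 2 applies. Using \eqref{eq_conc}, we refine the estimate to
$$
\Omega(1/L)\le d_i\le\frac{2\theta_i}{\alpha p}+o(1/L).
$$
So $\theta_i=\Omega(1/L)$, and $q=\Omega(\Lambda)$ outside $Z$. In particular, there are no heavy users.

Since $\Lambda/q$ is bounded outside $Z$, \eqref{eq_d} and \eqref{eq_int} give $d_j=o(1)$ for all $j$. With \eqref{eq_conc} they then give
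$$
d_j\le(\gamma+o(1))\theta_j+o(m^{-2}).
$$
By feasibility, the sum in \eqref{eq_water} is at most $\gamma+o(1)$. Hence $M=S+o(L)$, and in particular $S>L$. By \eqref{eq_load}, a link with $b_j>\ell+1/m$ has spare capacity. A link with $b_j<\ell-1/m$ has $d_j>0$, hence a positive price. So $B=S+o(L)$.

4) Suppose $M<(1+2\eta)L$. Let
$$
K'=\{j\in K:\ \lambda_j\le2q_0/(\kappa L)\}.
$$
For $j\in K'$, \eqref{eq_int} gives $d_j=O(1/L)$. If $m\asymp L^2$, then \eqref{eq_conc} and $q_0=o(\Lambda)$ improve this to $o(1/L)$. In either case $d_j=o(L/m)$, and so $H_j\le[b_j-\ell]_++o(L/m)$.

A heavy user crosses more than $\kappa L$ links of $K$ at a total price below $q_0$. It therefore crosses at least $\kappa L/2$ links of $K'$. Summing over $K'$ and using \eqref{eq_count}, we obtain
\begin{equation}\label{eq_H}
\frac{\kappa L}2H\le\frac wm\Big([\,|K|-M\,]_+^2+o(L^2)\Big).
\end{equation}
In particular, $H=O(L/m)$.

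Let $I$ consist of the links with $\lambda_j>0$ and $b_j>\ell+\eta wL/m$. They are saturated, so $H_j=\Omega(L/m)$ on $I$. Since $\sum_j\lambda_jH_j\le q_0H$, it follows that $\sum_{j\in I}\lambda_j=O(q_0)$. At most $M+\eta L+o(L)$ other links have a positive price. A route that avoids them has $f(q)=\Omega(m^{-7})$. Thus
$$
O(1)\ge\ell\ge\Omega\big(nm^{-7}(1-p)^{M+\eta L+o(L)}\big),
$$
which means that $M\ge(1-\eta-o(1))L$.

Substituting this in \eqref{eq_H} gives $H\le(8\sqrt\eta+o(1))wL/m$. Every bottleneck has $b_j\le\ell+H+O(m^{-2})$, so
$$
(1-\eta)L\le B\le(1+2\eta+8\sqrt\eta+o(1))L.
$$
By \eqref{eq_SM}, $L\le\max\{L,S\}\le(1+2\eta+o(1))L$. Since $\eta$ is arbitrary, steps 3 and 4 prove Theorem~\ref{th_main}.
\end{pf}

\section{Other Utility Functions}\label{sect_any}

The next bound holds for every routing matrix. It also holds for all allocations at once, so the utilities may be nonconcave and may depend on the capacities.

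\begin{thm}\label{th_vol}
Let $C\in[0,1]^{m\times n}$ be fixed, and let the $b_j$ be independent with densities at most $1/w$. Let $R>0$ and $1\le d\le m$. The probability that some $\x$ with $\|\x\|_1\le R$ saturates $d$ links is at most
$$
\left(\frac{c_0Rm\sqrt{\log(1+n/d)}}{w\,d^{3/2}}\right)^d,
$$
where $c_0$ is an absolute constant.
\end{thm}

\begin{pf}
By \cite{carl} and \cite{gluskin}, the symmetric convex hull of $n$ points in the Euclidean unit ball of $\R^d$ has volume at most $(c\sqrt{\log(1+n/d)}/d)^d$, with $c$ absolute. Fix a set of $d$ links. If $\x$ saturates them, their capacity vector lies in $R$ times the symmetric convex hull of the restricted columns. These columns have length at most $\sqrt d$. So this event has probability at most
$$
\big(cRw^{-1}\sqrt{\log(1+n/d)/d}\,\big)^d .
$$
There are at most $(em/d)^d$ sets of $d$ links.
\end{pf}

We return to the random network.

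\begin{thm}\label{th_lin}
Let $m/\log n\to\infty$. Whp every feasible allocation has $O(m^{2/3}\log^{1/3}n)$ bottlenecks. If also $m\le n^{3/2-\eta}$ for a fixed $\eta>0$, then whp every maximizer of $\sum_kx_k$ has $\Omega(m^{2/3}\log^{1/3}n)$ bottlenecks.
\end{thm}

\begin{pf}
For the upper bound, condition on $C$ and apply Theorem~\ref{th_vol} with $R=2/p$, using Lemma~\ref{lem_basic}(a).

For the lower bound, let $\beta$ and $c_1$ be as in that lemma. Put $p'=p(1-2c_1\beta)$ and $d=\lceil\kappa m\beta\rceil$ for a small constant $\kappa$. Suppose a maximizer $\x$ has at most $d$ bottlenecks. Linear programming duality gives $\lambda\ge0$, supported on them, with $\langle\bC_k,\lambda\rangle\ge1$ for all $k$ and $\|\lambda\|_1\le\langle\mathbf b,\lambda\rangle=\|\x\|_1$. For $\theta=\lambda/\|\lambda\|_1$ we get
$$
\langle\bC_k,\theta\rangle\ge\frac p{1+c_1\beta}>p'\quad\text{for all }k.
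$$
So no user has a route in $W=\{\omega:\langle\omega,\theta\rangle\le p'\}$.

Give the coordinates in the support of $\theta$ the law Bernoulli$(p')$. Then $\langle\omega,\theta\rangle-p'$ is centered, and its fourth moment is at most a constant times its squared variance. By H\"older's inequality it is negative with probability $\Omega(1)$. The likelihood ratio of this law to the original one has second moment $e^{O(d\beta^2)}$. The Cauchy--Schwarz inequality therefore shows that, under the original law,
$$
\Pp(W)\ge\Omega\big(e^{-O(d\beta^2)}\big)\ge\nu:=c_3n^{-c_4\kappa},
$$
where $c_3,c_4>0$ do not depend on $\kappa$ or $\theta$.

The $\varepsilon$-net theorem \citep{blumer} states that, for $\nu n\ge8$, a sample of $n$ independent points in $\R^d$ misses some half-space of probability at least $\nu$ with probability at most $2(2n+1)^{d+1}2^{-\nu n/2}$. We apply it to each of the at most $m^d$ sets of $d$ links. Since $d=O(n^{1-2\eta/3}\log n)$, the sum tends to zero when $c_4\kappa<\eta/2$.
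\end{pf}

At the other end of the fairness scale the number is logarithmic.

\begin{thm}
Let $\log m=O(\log n)$. Whp the max-min fair allocation has $\Theta(\log n)$ bottlenecks.
\end{thm}

\begin{pf}
The lower bound is Lemma~\ref{lem_basic}(b). The allocation is obtained by raising all rates together and freezing the users of each link when it saturates. Almost surely the links saturate one at a time, since the capacities have densities. Each of them contains a user who crosses none of the earlier ones. The probability that $d$ links and $d$ users form such a pattern is at most $(mn)^d(1-p)^{d(d-1)/2}$. This tends to zero for a suitable $d=O(\log n)$.
\end{pf}

\section{Conclusion}

In dense random networks with $m\gg\log n$, a vanishing fraction of the links are bottlenecks, whatever the utilities. For fair utilities in the range of Theorem~\ref{th_alg}, sorting the ratios $b_j/n_j$ finds $O(\sqrt m)$ links that contain all of them. On these links the dimension factor $m(m+1)$ of the ellipsoid method becomes $O(m)$. For $m=n^{\Theta(1)}$, Algorithm~\ref{alg_price} reaches any inverse polynomial accuracy in a bounded number of iterations. Tests on this family therefore say little about how a method handles many active constraints.

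For the sizes used by \cite{ivanova}, namely $m\in\{100,150\}$ and $n\in\{50,100,200\}$, the quantity $\max\{L,S\}$ lies between $6$ and $10$. Our results are asymptotic, and we have not tested their accuracy at those sizes. Sparse routing ($p\to0$), exponentially many links, and the exact constant in Theorem~\ref{th_lin} remain open.

\end{document}
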